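# Optimal Margins for Kernel Equivalence Tests under Data Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Gandy (2026) proposed equivalence tests based on the kernel Stein discrepancy (KSD) and the maximum mean discrepancy (MMD), together with a data-driven equivalence margin. We study how small the margin of any test can be when the nominal distribution may have been fitted to the data used to test it. For MMD, their bootstrapped test remains valid when simulation from the model is cheap. Its margin is then asymptotically optimal, *including the constant*, whenever the two error levels are equal. At level 0.05 and power 0.8, no test can reduce it by more than 10%. For KSD, with $s$-smooth scores in dimension $d>2s$, both of their tests can falsely declare equivalence with probability tending to one. We show that the optimal KSD margin has order $\max\{n^{-1/2},n^{-(2s+1)/(d+2s+2)},n^{-2s/d}\}$ in every dimension.

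## 1 Introduction

Let $\mathbb X_n=(X_1,\dots,X_n)$ be an i.i.d. sample from an unknown distribution $Q$ on $\mathbb R^d$. An equivalence test seeks evidence that a nominal distribution $P$ is close to $Q$. For a discrepancy $D$ and a margin $\theta>0$, it tests
$$H_0:\ D(Q,P)\ge\theta\qquad\text{against}\qquad H_1:\ D(Q,P)<\theta .$$
We say that the test *certifies* $P$ when it rejects $H_0$. A smaller margin gives a stronger certificate.

Liu and Gandy (2026) construct such tests for KSD and MMD. To obtain level $\alpha$, and power $1-\beta$ when $D(Q,P)\le\theta'$, they use the *minimal-effect margin*
$$\theta=\theta'+\eta_{1-\alpha}+\eta_{1-\beta},\tag{1}$$
where the $\eta$'s are bootstrap quantiles of the error in the empirical mean embeddings. Each quantile enters through a triangle inequality, so (1) looks wasteful. For a nominal distribution fixed in advance, it is: the quantiles are governed by the trace of a covariance operator, whereas U-statistics are governed by its smaller Hilbert–Schmidt norm (Blanchard and Fermanian, 2021; Gogolashvili, 2026).

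A model under validation, however, has often been trained, tuned or selected on the same data, in ways that the tester does not know. We therefore require the error guarantees to hold however $P$ was obtained from $\mathbb X_n$. We call this validity under *data reuse*. It is a stronger requirement than that of Liu and Gandy, and our lower bounds concern tests that meet it. Our contributions, also shown in Table 1, are the following.

1. For KSD, we construct smooth overfitted models that both tests of Liu and Gandy cannot tell from the truth. We then determine the optimal margin over all tests up to constants. It has three regimes, and is of order $n^{-1/2}$ only when $d\le 2s$.
2. For MMD, we observe that their bootstrapped test is valid under arbitrary data reuse when simulated draws are plentiful.
3. We prove a lower bound on the margin of every valid MMD test. It matches (1) exactly when $\alpha=\beta$, and it assumes only pointwise asymptotic error control.

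Section 2 gives definitions and related work. Sections 3 and 4 treat KSD and MMD, and Section 5 gives the sharp lower bound. Proofs are in the appendices.

| Discrepancy | Attainable margin, $P$ fixed | Optimal margin, data reuse | Bootstrapped test under reuse | Reference |
|---|---|---|---|---|
| KSD | $O(n^{-1/2})$ | order $r_n$ in (4) | invalid if $d>2s$ | Proposition 1, Theorem 2 |
| MMD, $\alpha=\beta$ | $O(\Vert\Sigma_Q\Vert_{\rm HS}^{1/2}n^{-1/2})$ | $2c_{1-\alpha}(Q)\,n^{-1/2}$ | valid and optimal | Proposition 3, Theorem 4 |

*Table 1: Margins for $\theta'=0$. The operator $\Sigma_Q$ and the quantile $c_{1-\alpha}(Q)$ are defined in Section 4.*

## 2 Background

Throughout, $\alpha,\beta>0$ and $\alpha+\beta<1$. We write $\Phi$ for the standard normal distribution function, $z_\rho=\Phi^{-1}(\rho)$, and $\varphi$ for the density of $\mathcal N(0,I_d)$. The empirical measure of $\mathbb X_n$ is $Q_n$, and that of a multinomial bootstrap resample is $Q_n^*$.

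### 2.1 Equivalence Testing under Data Reuse

Let $\mathcal M$ be a class of nominal distributions. A *test* is a Borel function $\psi(\mathbb X_n,P)\in[0,1]$, giving the probability of certifying $P\in\mathcal M$. It may use complete knowledge of $P$, and private randomness such as resampling or simulation from $P$. A *fitting rule* is a measurable, possibly randomized, map $\hat P=\hat P(\mathbb X_n)\in\mathcal M$. The two errors are
$$\begin{aligned}
\mathcal E_{\rm I}(\psi;Q,\theta)&=\sup_{\hat P}\ \mathbb E_Q\big[\psi(\mathbb X_n,\hat P)\,\mathbf 1\{D(Q,\hat P)\ge\theta\}\big],\\
\mathcal E_{\rm II}(\psi;Q,\theta')&=\sup_{\hat P}\ \mathbb E_Q\big[(1-\psi(\mathbb X_n,\hat P))\,\mathbf 1\{D(Q,\hat P)\le\theta'\}\big].
\end{aligned}$$
Restricting the suprema to constant rules gives the usual Type-I and Type-II errors. If $D$ separates distributions and $Q\in\mathcal M$, then $\mathcal E_{\rm II}(\psi;Q,0)$ is simply the probability of failing to certify the true distribution.

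### 2.2 Kernel-based Discrepancies

Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. The MMD (Gretton et al., 2012) is
$$\mathrm{MMD}(Q,P)=\Big\|\int k(x,\cdot)\,d(Q-P)(x)\Big\|_{\mathcal H}.$$
If $P$ has density $p$, put $\xi_p(x)=\nabla\log p(x)\,k(x,\cdot)+\nabla_xk(x,\cdot)$. For the densities considered below, integration by parts gives $\int\xi_p\,dP=0$. The KSD (Chwialkowski et al., 2016; Liu et al., 2016) is therefore
$$\mathrm{KSD}(Q,P)=\Big\|\int\xi_p\,dQ\Big\|_{\mathcal H^d}=\Big\|\int\xi_p\,d(Q-P)\Big\|_{\mathcal H^d}.\tag{2}$$

### 2.3 Other Related Work

Minimax bounds are known for estimating mean embeddings (Tolstikhin et al., 2017), for estimating kernel discrepancies (Cribeiro-Ramallo et al., 2026; Gogolashvili, 2026), and for tolerant testing (Blanchard and Fermanian, 2021; Kania et al., 2025). In these works the target does not depend on the sample. Key et al. (2025) test goodness of fit after a specified parametric estimation step. Koobs and Koning (2026) let the margin, rather than the model, depend on the data.

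Several ingredients of our proofs come from earlier work.

- The triangle inequality is known to control a fitted model's MMD regardless of model complexity (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). Proposition 3 applies this idea.
- Theorem 4 combines Le Cam's (1953) Bayesian argument against superefficiency with the Brunn–Minkowski proof of the isodiametric inequality, transferred to Gaussian measure by Ehrhard's inequality.
- Proposition 1 is a fooling-function construction in the tradition of Bakhvalov (1959).
- Our KSD test uses the risk-estimation method of Robins and van der Vaart (2006), which Deo and Randrianarisoa (2023) applied to Wasserstein distances.

The two nonparametric exponents in Theorem 2 are familiar from density estimation in smooth integral probability metrics (Liang, 2021) and, for $s=1$, from Wasserstein testing (Do Ba et al., 2011). Those lower bounds do not transfer to our problem, since for each fixed $P$ the KSD can be estimated at rate $n^{-1/2}$.

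## 3 One-Sample Equivalence Tests with KSD

We consider smooth energy-based perturbations of a Gaussian. The data distributions satisfy a uniform version of the fourth-moment condition of Liu and Gandy.

**Assumption 1.** The kernel $k$ is Gaussian or inverse multiquadric, with a fixed bandwidth and $k(x,x)=1$.

**Assumption 2.** For an integer $s\ge1$, the nominal class $\mathcal M_s$ consists of the densities $p\propto\varphi e^g$, where $g\in C^{s+1}(\mathbb R^d)$ is supported in $[0,1]^d$ and $\|g\|_{C^{s+1}}\le1$. The data distribution belongs to $\mathcal Q=\{Q:\mathbb E_Q|X|^4\le8d(d+2)\}$.

The class $\mathcal Q$ contains every density bounded by $8\varphi$, and hence contains $\mathcal M_s$. When $s=1$, the scores are uniformly Lipschitz.

### 3.1 Tests That Read the Score at the Observations

The E-KSD-Boot and E-KSD-Normal tests of Liu and Gandy certify $P$ when, respectively,
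$$\mathrm{KSD}(Q_n,P)+\hat\gamma<\theta,\qquad \mathrm{KSD}^2(Q_n,P)+z_{1-\alpha}\hat\sigma/\sqrt n<\theta^2.\tag{3}$$
Here $\hat\gamma$ is the conditional $(1-\alpha)$-quantile of $\|\int\xi_p\,d(Q_n^*-Q_n)\|$. The quantity $\hat\sigma^2$ is four times the sample variance of the row means $(n-1)^{-1}\sum_{j\ne i}\langle\xi_p(X_i),\xi_p(X_j)\rangle$. Both tests are *local*, meaning that they use $P$ only through its score at the observations. The next result is proved in Appendix B.1.1.

**Proposition 1 (Failure of local tests).** *Suppose Assumptions 1 and 2 hold. Let $Q=\mathcal N(0,I_d)$ and $a>s/d$. There are fitting rules $\hat P_n\in\mathcal M_s$ whose score equals that of $Q$ near every observation, and for which*
$$\Pr\big(\mathrm{KSD}(Q,\hat P_n)\ge n^{-a}\big)\to1 .$$
*In particular, every local test certifies $\hat P_n$ and $Q$ with the same probability. If also $a<1/2$, then both tests in (3) with $\theta=n^{-a}$ have $\mathcal E_{\rm I}\to1$.*

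### 3.2 The Optimal Margin

A test can do better by examining the model away from the data. Let $\theta_n^\star$ be the infimum of the margins $\theta$ for which some test satisfies
$$\sup_{Q\in\mathcal Q}\mathcal E_{\rm I}(\psi;Q,\theta)\le\alpha,\qquad\inf_{P\in\mathcal M_s}\mathbb E_P\,\psi(\mathbb X_n,P)\ge1-\beta .$$

**Theorem 2 (Optimal KSD margin).** *Suppose Assumptions 1 and 2 hold. There are constants $c,C>0$, depending only on $d,s,k,\alpha,\beta$, such that $c\,r_n\le\theta_n^\star\le Cr_n$ for all large $n$, where*
$$r_n=\max\big\{n^{-\frac12},\,n^{-\frac{2s+1}{d+2s+2}},\,n^{-\frac{2s}d}\big\}=
\begin{cases}
n^{-1/2},&d\le2s,\\
n^{-(2s+1)/(d+2s+2)},&2s\le d\le4s(s+1),\\
n^{-2s/d},&d\ge4s(s+1).
\end{cases}\tag{4}$$

The proof is in Appendices B.1.2 and B.1.3. The lower bound exploits the dependence of $\xi_p$ on $p$. If the densities of $Q$ and $P$ are $\varphi+\tilde q$ and $\varphi+\tilde p$, then (2) contains a weighted integral of $\tilde q\,\nabla\tilde p$. This term averages out when $\tilde q$ and $\tilde p$ are unrelated oscillations. It accumulates when they are a quarter period out of phase. We construct a fitting rule that produces this phase shift, while the data and the fitted model jointly look like a correct model and its own sample.

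**Remark 2.1.** For $d>2s$, the rate $r_n$ is polynomially smaller than $n^{-s/d}$. By Proposition 1, no recalibration of a local test can then be optimal. With $s=1$ and $d=8$, for example, the optimal margin has order $n^{-1/4}$, while local tests cannot improve on the exponent $1/8$.

## 4 Two-Sample Equivalence Tests with MMD

From now on $\mathcal M$ consists of all probability measures on $\mathbb R^d$.

**Assumption 3.** The kernel is continuous and characteristic, and $K=\sup_xk(x,x)<\infty$.

Let $\Sigma_Q$ be the covariance operator of $k(X,\cdot)$ for $X\sim Q$. It is nonzero unless $Q$ is a point mass. Let $G_Q\sim\mathcal N(0,\Sigma_Q)$, and let $c_\rho(Q)$ be the $\rho$-quantile of $\|G_Q\|_{\mathcal H}$.

The E-MMD-Boot test of Liu and Gandy uses $m$ fresh draws from the nominal distribution, with empirical measure $P_m$. Let $\eta_\rho$ be the conditional $\rho$-quantile of $\mathrm{MMD}(Q_n^*,Q_n)+\mathrm{MMD}(P_m^*,P_m)$. With the margin (1), the test certifies when
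$$\mathrm{MMD}(Q_n,P_m)+\eta_{1-\alpha}<\hat\theta_n,\qquad\hat\theta_n=\theta_n'+\eta_{1-\alpha}+\eta_{1-\beta}.$$
Liu and Gandy analyse proportional sample sizes. We take $m/n\to\infty$, which describes a model that is cheap to simulate. The next result is proved in Appendix B.2.1.

**Proposition 3 (E-MMD-Boot under data reuse).** *Suppose Assumption 3 holds, $Q$ is not a point mass, and $m/n\to\infty$. For all tolerances $\theta_n'\ge0$ and all fitting rules $\hat P_n$,*
$$\begin{aligned}
&\limsup_n\Pr\big(\hat P_n\text{ is certified and }\mathrm{MMD}(Q,\hat P_n)\ge\hat\theta_n\big)\le\alpha,\\
&\limsup_n\Pr\big(\hat P_n\text{ is not certified and }\mathrm{MMD}(Q,\hat P_n)\le\theta_n'\big)\le\beta .
\end{aligned}$$
*Moreover, $\sqrt n(\hat\theta_n-\theta_n')\to c_{1-\alpha}(Q)+c_{1-\beta}(Q)$ in probability.*

## 5 Optimality of the Minimal-Effect Margin

Fix $Q_0$ and tolerances $\theta_n'\ge0$ with $\theta_n'\to0$, for instance $\theta_n'=0$. Call $t>0$ *attainable at $Q_0$* if there are tests $\psi_n$ such that, for each $Q$ in some total variation neighbourhood of $Q_0$,
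$$\limsup_n\mathcal E_{\rm I}\big(\psi_n;Q,\theta_n'+t/\sqrt n\big)\le\alpha,\qquad\limsup_n\mathcal E_{\rm II}(\psi_n;Q,\theta_n')\le\beta.\tag{5}$$
Let $t^\star(Q_0)$ be the infimum of the attainable values. The tests may be tailored to $Q_0$, the neighbourhood may be arbitrarily small, and no uniformity in $Q$ is required.

**Theorem 4 (Optimal MMD margin).** *Suppose Assumption 3 holds and $Q_0$ is not a point mass. With $\rho=\Phi\big((z_{1-\alpha}+z_{1-\beta})/2\big)$,*
$$2c_\rho(Q_0)\ \le\ t^\star(Q_0)\ \le\ c_{1-\alpha}(Q_0)+c_{1-\beta}(Q_0).$$

The right-hand side, which we denote by $t_{\rm Boot}$, is the constant achieved by E-MMD-Boot.

**Corollary 5.** *In the setting of Theorem 4, the following hold.*

1. *If $\alpha=\beta$, then $t^\star=t_{\rm Boot}$.*
2. *If $\alpha=0.05$ and $\beta=0.2$, then $t^\star\ge0.9\,t_{\rm Boot}$.*
3. *For fixed $\alpha,\beta$, both $t^\star$ and $t_{\rm Boot}$ equal $(2+o(1))\sqrt{\operatorname{tr}\Sigma_{Q_0}}$ as $\operatorname{tr}\Sigma_{Q_0}/\|\Sigma_{Q_0}\|_{\rm op}\to\infty$.*

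The proofs are in Appendices B.2.2 and B.2.3. To see the idea, take $\theta_n'=0$. Given the data, a test defines two sets: the models it certifies, and the values of $Q$ for which all of these certificates are true. Both sets must carry large posterior mass, and every point of one lies within the margin of every point of the other. Under a Gaussian posterior, two sets of equal mass cannot do this with a smaller margin than two copies of a centred ball.

**Remark 5.1.** The lower bound also covers data-driven margins. Suppose a procedure's margin is at most $\theta_n'+t/\sqrt n$ with probability tending to one, for all $Q$ near $Q_0$ and all fitting rules. Withholding the certificate when the margin is larger gives a test satisfying (5).

**Remark 5.2.** The worst fitting rule depends on $Q$, but the trace scale does not rely on this. For $\theta_n'=0$, validity against a model drawn from a Bayesian posterior already forces $t\ge\sqrt2\,c_{1-\alpha-\beta}(Q_0)$. This is shown at the end of Appendix B.2.2.

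## 6 Conclusion

For a fixed nominal distribution, the KSD and MMD tests of Liu and Gandy have parallel theories. Data reuse separates them. The conservativeness of the MMD test is exactly what protection against data reuse costs when $\alpha=\beta$. The KSD tests offer no such protection when $d>2s$, and in that range no test can provide it at a root-$n$ margin. We leave three questions open.

- **Unequal error levels.** We have not determined $t^\star$ exactly for $\alpha\ne\beta$. For a rank-one covariance of unit trace and $(\alpha,\beta)=(0.05,0.2)$, our bounds are approximately $3.22$ and $3.24$.
- **Limited simulation.** The lower bound in Theorem 4 holds for every $m$, but we match it only when $m/n\to\infty$.
- **Computation.** Our optimal KSD test searches over a net of $\mathcal M_s$, and we have not sought an efficient version.

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik MGU*, 4.

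Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Briol, F.-X., Barp, A., Duncan, A. B. and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

Chérief-Abdellatif, B.-E. and Alquier, P. (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, 28.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Cribeiro-Ramallo, J., Kalinke, F. and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.

Deo, N. and Randrianarisoa, T. (2023). On adaptive confidence sets for the Wasserstein distances. *Bernoulli*, 29.

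Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011). Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 48.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Annals of Probability*, 18.

Gogolashvili, D. (2026). Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. arXiv:2607.03367.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *JMLR*, 13.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. *JMLR*, 26.

Koobs, S. and Koning, N. W. (2026). Equivalence testing with data-dependent and post-hoc equivalence margins. arXiv:2603.16213.

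Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Annals of Probability*, 27.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1.

Liang, T. (2021). How well generative adversarial networks learn distributions. *JMLR*, 22.

Liu, Q., Lee, J. D. and Jordan, M. I. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

Liu, X. and Gandy, A. (2026). Kernel tests of equivalence. arXiv:2603.10886.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*, 34.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Tolstikhin, I., Sriperumbudur, B. K. and Muandet, K. (2017). Minimax estimation of kernel mean embeddings. *JMLR*, 18.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

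## A Supplementary Background and Results

### A.1 Cited Results

**Ehrhard's inequality** (Ehrhard, 1983). If $\nu$ is a nondegenerate Gaussian measure on $\mathbb R^r$ and $A,B$ are convex bodies, then
$$2\Phi^{-1}\big(\nu(\tfrac12A+\tfrac12B)\big)\ge\Phi^{-1}(\nu(A))+\Phi^{-1}(\nu(B)).$$

**The S-inequality** (Latała and Oleszkiewicz, 1999). Let $G$ be a centred Gaussian vector in a separable Banach space. If $\Pr(\|G\|\le c)=2\Phi(b)-1$, then $\Pr(\|G\|\le yc)\ge2\Phi(yb)-1$ for all $y\ge1$.

**The Bernstein–von Mises theorem** (van der Vaart, 1998, Theorem 10.1). Let a parametric model be differentiable in quadratic mean at $u$, with nonsingular information $I_u$. Suppose that $u$ can be tested uniformly consistently against the complement of each of its neighbourhoods. Suppose also that the prior has a density that is continuous and positive at $u$. Then, under $u$, the total variation distance between the posterior and a Gaussian with a data-dependent mean and covariance $(nI_u)^{-1}$ tends to zero in probability.

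**Measurable selection** (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). The supremum of a bounded Borel function over the sections of a Borel set is universally measurable. For every $\varepsilon>0$, it is attained up to $\varepsilon$ by a universally measurable selector.

### A.2 A Gaussian Inequality for Two Sets

For $\mu\ge0$, let $T_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$ on $[0,1]$. Its derivative $\exp(-\mu\Phi^{-1}(x)-\mu^2/2)$ is positive and nonincreasing, so $T_\mu$ is increasing and concave.

**Lemma 6.** *Let $\|\cdot\|$ be a norm on $\mathbb R^r$, and let $\nu$ be a nondegenerate Gaussian measure with mean $x_0$. Suppose that $\nu\{x:\|x-x_0\|\le\ell/2\}\le\Phi(\mu/2)$. If $\nu$-measurable sets $A,B$ satisfy $\|u-v\|\le\ell$ for all $u\in A$ and $v\in B$, then $\nu(B)\le T_\mu(1-\nu(A))$.*

*Proof.* The claim is trivial if either set is null. Otherwise both sets are bounded, and their closed convex hulls are convex bodies satisfying the same hypothesis. Replace $A,B$ by these hulls and translate so that $x_0=0$. The set $\frac12A+\frac12(-B)$ lies in the centred ball of radius $\ell/2$, and $\nu(-B)=\nu(B)$. Ehrhard's inequality gives $\Phi^{-1}(\nu(A))+\Phi^{-1}(\nu(B))\le\mu$, which rearranges to the claim. ∎

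## B Proofs

### B.1 Proofs for KSD Equivalence Tests

Constants $c,C>0$ may change from line to line and do not depend on $n$. Under Assumption 1, $\|f\|_{C^j}\le C_j\|f\|_{\mathcal H}$ for every $j$ (Steinwart and Christmann, 2008, Corollary 4.36). In particular, $\|\xi_p(x)\|\le C(1+|x|)$ for $p\in\mathcal M_s$.

The function $f_0=k(0,\cdot)$ is smooth and positive, and has unit norm in $\mathcal H$. Pairing (2) with $(f_0,0,\dots,0)$ gives
$$\mathrm{KSD}(Q,P)\ge\Big|\int(f_0\,\partial_1\log p+\partial_1f_0)\,dQ\Big|=\Big|\int(f_0\,\partial_1\log p+\partial_1f_0)\,d(Q-P)\Big|.\tag{6}$$
We fix a smooth radial function $\varrho:\mathbb R^d\to[0,1]$ that equals one on $B(0,1)$ and is supported in $B(0,2)$.

#### B.1.1 Proof of Proposition 1

Choose $b\in(1/d,a/s)$ and an integer $l$ with $l(bd-1)>1$. Set $h=n^{-b}$. The probability that some observation has $l$ others within distance $5^{2l}h$ is at most $n(Cnh^d)^l$, which tends to zero. On that event set $\hat P_n=Q$. We work on its complement.

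We first group the observations into clusters. A cluster of $i$ points will have a centre $z$ among its points and lie in the open ball $B(z,r)$, where $r=5^{i-1}h$. Start with singletons. Whenever two doubled balls $B(z,2r)$ and $B(z',2r')$ meet, merge their clusters and keep the centre $z$. The merged points lie at distance less than $5\max(r,r')$ from $z$, so the required property is preserved. A first cluster with more than $l$ points would have at most $2l$ points, all within $5^{2l}h$ of its centre, and this has been excluded. The process therefore ends with disjoint doubled balls and $h\le r\le5^lh$.

The function $f_0\varphi$ is strictly decreasing in $x_1$ on $(0,1)^d$. Hence there is $g_0\in C_c^\infty((0,1)^d)$ with $\int g_0\,\partial_1(f_0\varphi)\ne0$. Summing over clusters, define
$$\tilde g(x)=g_0(x)-\sum_{(z,r)}\big(g_0(x)-g_0(z)\big)\,\varrho\Big(\frac{x-z}r\Big).$$
Only balls meeting the support of $g_0$ contribute, so $\tilde g$ is supported in the cube for large $n$. It is constant near every observation. Since $|g_0-g_0(z)|\le Ch$ on each doubled ball, Leibniz's rule gives
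$$\|\tilde g-g_0\|_\infty\le Ch,\qquad\|\tilde g\|_{C^{s+1}}\le Ch^{-s}.$$
For small $c$, the function $g=ch^s\tilde g$ thus defines a model $\hat P_n\in\mathcal M_s$ whose score equals that of $Q$ near the observations. By (6) and integration by parts, for large $n$,
$$\mathrm{KSD}(Q,\hat P_n)\ge\Big|\int g\,\partial_1(f_0\varphi)\Big|\ge c'h^s\ge n^{-a}.$$

For the last claim, take $P=Q$ in (3). The features $\xi_p(X_i)$ are then centred, so $\mathrm{KSD}(Q_n,Q)$, the resampled norm and each row mean have second moment $O(1/n)$. Hence $\mathrm{KSD}(Q_n,Q)$, $\hat\gamma$ and $\hat\sigma$ are $O_P(n^{-1/2})$. For $a<1/2$, both tests certify $Q$, and therefore $\hat P_n$, with probability tending to one. ∎

#### B.1.2 Proof of Theorem 2: Lower Bound

Let $\psi$ satisfy the two conditions defining $\theta_n^\star$ at a margin $\theta$. We bound $\theta$ below by a constant times each term of (4).

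**The term $n^{-1/2}$.** Take the constant rule $P=\mathcal N(0,I_d)$, and let $Q$ be its translate by $c_1n^{-1/2}$ in the first coordinate. By Pinsker's inequality, $\mathrm{TV}(Q^n,P^n)<1-\alpha-\beta$ for small $c_1$. Thus $\mathbb E_Q\psi(\mathbb X_n,P)>\alpha$. By (6), this forces
$$\theta>\mathrm{KSD}(Q,P)\ge c_1n^{-1/2}\,\mathbb E_Qf_0\ge cn^{-1/2}.$$

**Oscillating densities.** Fix a nonzero $a_0\in C_c^\infty((0,1)^d)$, and set $a_1=\partial_1^{s+1}a_0$ and $a_2=\partial_1a_1$. For $1/h\in\mathbb N$, split the unit cube into $J=h^{-d}$ cells $z_j+[0,h)^d$. For $u=(u_j)_{j\le J}$ with $u_j\in\{\pm1\}^2$, let
$$\chi_u(x)=\sum_{j=1}^J(u_{j1}a_1+u_{j2}a_2)\Big(\frac{x-z_j}h\Big).$$
This function integrates to zero on each cell. Let $Q_u^\delta$ have density $\varphi+\delta\chi_u$. There is a constant $\delta_0>0$ such that this density lies between $\varphi/2$ and $2\varphi$ for $0\le\delta\le\delta_0$, so that $Q_u^\delta\in\mathcal Q$.

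Put $\epsilon=c_0h^{s+1}$. For a small fixed $c_0\le\delta_0$, the function $\log(1+\epsilon\chi_v/\varphi)$ has $C^{s+1}$-norm at most one. Hence $Q_v^\epsilon\in\mathcal M_s$ for every $v$. Let $R(y_1,y_2)=(y_2,-y_1)$ be the quarter turn of $\{\pm1\}^2$.

**Lemma 7.** *There are constants $\gamma,c,h_0>0$ with the following property. If $h\le h_0$, $\epsilon\le\delta\le\delta_0$, and $v_j=Ru_j$ in all but at most $\gamma J$ cells, then $\mathrm{KSD}(Q_u^\delta,Q_v^\epsilon)\ge c\,\delta\epsilon/h$.*

*Proof.* Let $p=\varphi+\epsilon\chi_v$ and $\zeta=f_0/\varphi$. Since $\epsilon\le Ch$, we have, uniformly on the cube,
$$\partial_1\log p=-x_1+\epsilon\,\partial_1\chi_v/\varphi+O(\epsilon).$$
The second integral in (6) therefore equals
$$\int(\partial_1f_0-x_1f_0)(\delta\chi_u-\epsilon\chi_v)-\epsilon^2\int\zeta\chi_v\,\partial_1\chi_v+\delta\epsilon\int\zeta\chi_u\,\partial_1\chi_v+O(\delta\epsilon).$$
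Integrating by parts $s+1$ times shows that the first term is $O(\delta h^{s+1})=O(\delta\epsilon)$. The second term is $\frac12\epsilon^2\int\chi_v^2\,\partial_1\zeta=O(\delta\epsilon)$.

In the third term, replacing $\zeta$ by $\zeta(z_j)$ on cell $j$ costs $O(\delta\epsilon)$. We have $\int a_i\,\partial_1a_i=0$ and $\int a_2\,\partial_1a_1=-\int a_1\,\partial_1a_2=\|a_2\|_2^2>0$. The whole expression is thus
$$\frac{\delta\epsilon}h\,\|a_2\|_2^2\cdot\frac1J\sum_{j=1}^J\zeta(z_j)(u_{j2}v_{j1}-u_{j1}v_{j2})+O(\delta\epsilon).$$
The bracket equals $2$ when $v_j=Ru_j$, and is always at least $-2$. On the cube, $\zeta$ is bounded and bounded away from zero. For small $\gamma$, the average is therefore at least a positive constant. Taking $h_0$ small absorbs the error term. ∎

**The fitting rule.** Draw $U$ uniformly from $(\{\pm1\}^2)^J$, and then draw $\mathbb X_n$ from $Q_U^\delta$. Let $M^\delta$ be the marginal law of $\mathbb X_n$. The likelihood factorizes over cells, so the posterior of $U$ is a product $\bigotimes_j\pi_j^\delta(\cdot\mid\mathbb X_n)$. Define $M^\epsilon$ and $\pi_j^\epsilon$ in the same way, with $\epsilon$ in place of $\delta$.

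Given $\mathbb X_n$, take a maximal coupling of the conditional law of $RU_j$ with $\pi_j^\epsilon(\cdot\mid\mathbb X_n)$. Draw $V_j$ from this coupling given $RU_j$, independently over $j$. For each value of $U$, the model $\hat P=Q_V^\epsilon$ is a randomized fitting rule.

Given $\mathbb X_n$, the vector $V$ has law $\bigotimes_j\pi_j^\epsilon(\cdot\mid\mathbb X_n)$. Compare this with the experiment in which $V$ is uniform and $\mathbb X_n$ is really drawn from $Q_V^\epsilon$. The two laws of $(\mathbb X_n,V)$ have the same conditional law of $V$, so their total variation distance is $\mathrm{TV}(M^\delta,M^\epsilon)$. The power condition gives
$$\mathbb E\,\psi(\mathbb X_n,\hat P)\ge1-\beta-\mathrm{TV}(M^\delta,M^\epsilon).$$

Suppose that $\theta\le c\,\delta\epsilon/h$, with $c$ from Lemma 7. Apply the Type-I condition given $U$, and Markov's inequality to the number of cells with $V_j\ne RU_j$. This gives
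$$1-\alpha-\beta\le\mathrm{TV}(M^\delta,M^\epsilon)+\gamma^{-1}\max_j\Pr(V_j\ne RU_j).\tag{7}$$
We contradict (7) for two choices of $(\delta,h)$.

**The term $n^{-(2s+1)/(d+2s+2)}$.** Take $\delta=\epsilon$, so that the total variation term in (7) vanishes. The uniform law on $\{\pm1\}^2$ is invariant under $R$. Hence
$$\Pr(V_j\ne RU_j)\le2\,\mathbb E\,\mathrm{TV}(\pi_j^\epsilon,\mathrm{Unif})=2\,\mathbb E\,\mathrm{TV}\big(\mathcal L(\mathbb X_n\mid U_j),\mathcal L(\mathbb X_n)\big).$$
By convexity, the last expectation is at most the largest value of $\mathrm{TV}((Q_u^\epsilon)^n,(Q_{u'}^\epsilon)^n)$ over $u,u'$ that differ only in cell $j$. For such pairs, $\chi^2(Q_u^\epsilon,Q_{u'}^\epsilon)\le C\epsilon^2h^d$. Pinsker's inequality now bounds the right side of (7) by $C(nh^{d+2s+2})^{1/2}$.

Taking $1/h=\lceil C_1n^{1/(d+2s+2)}\rceil$ with $C_1$ large contradicts (7). Therefore $\theta>c\epsilon^2/h\ge c'n^{-(2s+1)/(d+2s+2)}$.

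**The term $n^{-2s/d}$.** Take $\delta=\delta_0$. The cell probabilities do not depend on $u$ or on the amplitude, and are at most $h^d$. When no cell contains two observations, both $M^\delta$ and $M^\epsilon$ have density $\prod_i\varphi(x_i)$. Hence $\mathrm{TV}(M^\delta,M^\epsilon)\le n^2h^d$. In an empty cell both posteriors are uniform, so $\Pr(V_j\ne RU_j)\le nh^d$.

Taking $1/h=\lceil C_1n^{2/d}\rceil$ with $C_1$ large contradicts (7). Therefore $\theta>c\delta_0\epsilon/h\ge c'n^{-2s/d}$. ∎

#### B.1.3 Proof of Theorem 2: Upper Bound

**Two weights.** Let $\mathcal F$ denote the Fourier transform. For a weight $w\ge0$ and a function or signed measure $\nu$, write $\|\nu\|_w^2=\int w\,|\mathcal F\nu|^2$. Set $N_0=n^{1/(d+2s+2)}$ and $N=r_n^{-1/s}$, and define
$$w_0(\omega)=N_0^2+|\omega|^2,\qquad w(\omega)=w_0(\omega)^{-s}\,(1+|\omega|^2/N^2)^{-d}.$$
Then $N_0^{-2s-1}\le r_n$ and $N^d\le n^2$. We also have
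$$\|\cdot\|_w\le N_0^{-s-1}\|\cdot\|_{w_0},\qquad\|w\|_1\le Cn^2r_n^2,\qquad\|w\|_2^2\le Cn^2r_n^4.\tag{8}$$
The first bound holds because $w\le N_0^{-2s-2}w_0$. For the others, let $i\in\{1,2\}$. The integral $\int w^i$ is $O(N^{d-2is})$, $O(\log n)$ or $O(1)$ according as $d>2is$, $d=2is$ or $d<2is$. In the first case use $N^d\le n^2$. In the other cases use $nr_n^2\ge1$, noting that $nr_n^2$ grows polynomially when $d=4s$.

The weight $w$ is radially decreasing and satisfies $w(\omega/2)\le4^{s+d}w(\omega)$. One of $|y|$ and $|\omega-y|$ is always at least $|\omega|/2$. This observation and the Cauchy–Schwarz inequality give, respectively,
$$w*w\le C\|w\|_1\,w,\qquad w*w\le\|w\|_2^2.\tag{9}$$

**A pilot model.** Split the sample into halves, with empirical measures $Q'$ and $Q''$. Define $\tilde p$ by $\mathcal F\tilde p=\mathbf 1\{|\omega|\le N_0\}\,\mathcal FQ'$. The class $\mathcal M_s$ is bounded in the Sobolev space $H^{s+1}$. For data drawn from $P\in\mathcal M_s$, it follows that
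$$\mathbb E_P\|\tilde p-p\|_{w_0}^2\le CN_0^{d+2}/n+CN_0^{-2s}\le CN_0^{-2s}.$$
By the Arzelà–Ascoli theorem, $\mathcal M_s$ contains a finite $N_0^{-s}$-net for $\|\cdot\|_{w_0}$. Let $P_*$, with density $p_*$, be the net point closest to $\tilde p$. Then $\|p_*-p\|_{w_0}\le2\|\tilde p-p\|_{w_0}+N_0^{-s}$, so
$$\mathbb E_P\|p_*-p\|_{w_0}^2\le CN_0^{-2s}.\tag{10}$$

**Estimating the pilot's error.** Let $Q\in\mathcal Q$ be arbitrary, and condition on the first half. The quantity $\Delta=\|Q-P_*\|_w$ is the MMD for the kernel $\kappa(x,y)=\int w(\omega)e^{i\omega\cdot(x-y)}d\omega$. For the $n_2$ observations in the second half, put
$$Z_i=\kappa(X_i,\cdot)-\int\kappa(x,\cdot)\,dP_*(x),\qquad S=\frac1{n_2(n_2-1)}\sum_{i\ne j}\langle Z_i,Z_j\rangle .$$
Let $\Gamma$ be the covariance operator of $Z_1$. Then $\mathbb ES=\Delta^2$, and the Hoeffding decomposition gives
$$\operatorname{Var}S\le\frac{4\Delta^2\|\Gamma\|_{\rm HS}}{n_2}+\frac{2\|\Gamma\|_{\rm HS}^2}{n_2(n_2-1)}.$$
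We have $\|\Gamma\|_{\rm HS}^2\le\iint\kappa^2\,dQ\,dQ=\|Q\|_{w*w}^2$. By (9), Plancherel's theorem and (8),
$$\|Q\|_{w*w}\le\|P_*\|_{w*w}+\|Q-P_*\|_{w*w}\le C\|w\|_2+C\|w\|_1^{1/2}\Delta\le Cnr_n(r_n+\Delta).$$
Hence, without any smoothness assumption on $Q$,
$$\operatorname{Var}S\le Cr_n(r_n+\Delta)^3.\tag{11}$$

**The test.** For a constant $A\ge1$, certify $P$ when all three of the following hold:
$$\|p-p_*\|_{w_0}\le AN_0^{-s},\qquad\Big\|\int\xi_{p_*}\,d(Q''-P)\Big\|\le Ar_n,\qquad S\le A^2r_n^2.\tag{12}$$

**Power.** Let $Q=P$. By (8) and (10), $\mathbb E\Delta^2\le Cr_n^2$, and then (11) gives $\mathbb E|S|\le Cr_n^2$. The middle statistic in (12) has second moment at most $C/n$. Together with (10) and Markov's inequality, this shows that each condition fails with probability at most $C/A^2$. Fix $A$ so that the power is at least $1-\beta$.

**Type-I error.** Let $Q\in\mathcal Q$ and $A'\ge2A$. When $\Delta>A'r_n$, Chebyshev's inequality and (11) bound the conditional probability of $S\le A^2r_n^2$ by $C/A'$. Also, $\mathbb E\|\int\xi_{p_*}\,d(Q''-Q)\|^2\le C/n$. For a large constant $A'$, the following event therefore has probability at least $1-\alpha$:
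$$\Big\|\int\xi_{p_*}\,d(Q''-Q)\Big\|\le A'r_n,\qquad\text{and}\qquad\big(S>A^2r_n^2\ \text{ or }\ \Delta\le A'r_n\big).$$
This event does not involve the nominal distribution. It suffices to show that, on it, every certified $P\in\mathcal M_s$ has $\mathrm{KSD}(Q,P)\le Cr_n$. Constants may now depend on $A$ and $A'$.

For such a $P$, (8) and (12) give $\|Q-P\|_w\le\Delta+AN_0^{-2s-1}\le Cr_n$. Writing $\xi_p=\xi_{p_*}+(\xi_p-\xi_{p_*})$ in (2) gives
$$\mathrm{KSD}(Q,P)\le(A+A')r_n+\sup_f\Big|\int f\,d(Q-P)\Big|,$$
where $f=(\nabla\log p-\nabla\log p_*)\cdot F$ and $F$ ranges over the unit ball of $\mathcal H^d$.

Each such $f$ is supported in the cube and satisfies $\|f\|_{C^s}\le C$. On the cube, $p$ and $p_*$ are bounded below and have bounded gradients. Hence $\|f\|_2\le C\|p-p_*\|_{H^1}\le CN_0^{-s}$, and
$$\int w_0^s\,|\mathcal Ff|^2\le C\big(N_0^{2s}\|f\|_2^2+\|f\|_{H^s}^2\big)\le C.$$
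Define $f_N$ by $\mathcal Ff_N=\varrho(\cdot/N)\,\mathcal Ff$. Then $\int|\mathcal Ff_N|^2/w\le C$. The Schwartz function $\mathcal F^{-1}\varrho$ has integral one and vanishing higher moments, so Taylor's theorem gives $\|f-f_N\|_\infty\le CN^{-s}=Cr_n$. By Fourier inversion and the Cauchy–Schwarz inequality,
$$\Big|\int f\,d(Q-P)\Big|\le2\|f-f_N\|_\infty+C\|Q-P\|_w\le Cr_n .$$
This proves $\theta_n^\star\le Cr_n$. ∎

### B.2 Proofs for MMD Equivalence Tests

#### B.2.1 Proof of Proposition 3

Given the data and $\hat P_n$, both $\mathrm{MMD}(P_m,\hat P_n)$ and $\mathrm{MMD}(P_m^*,P_m)$ have second moment at most $K/m$. They are therefore $o_P(n^{-1/2})$, whatever the fitting rule.

By the central limit theorem in $\mathcal H$, $\sqrt n\,\mathrm{MMD}(Q_n,Q)$ converges in law to $\|G_Q\|$. By its bootstrap version (Giné and Zinn, 1990), the conditional law of $\sqrt n\,\mathrm{MMD}(Q_n^*,Q_n)$ has the same limit almost surely. The limiting distribution function is continuous and strictly increasing on $[0,\infty)$. Hence $\sqrt n\,\eta_\rho\to c_\rho(Q)$ in probability for each $\rho\in(0,1)$, which proves the last claim.

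Let $E_n=\mathrm{MMD}(Q_n,Q)+\mathrm{MMD}(P_m,\hat P_n)$. The triangle inequality gives
$$|\mathrm{MMD}(Q_n,P_m)-\mathrm{MMD}(Q,\hat P_n)|\le E_n.$$
The first error event thus implies $E_n>\eta_{1-\alpha}$, and the second implies $E_n\ge\eta_{1-\beta}$. The probabilities of these two events tend to $\alpha$ and $\beta$. ∎

#### B.2.2 Proof of Theorem 4

**Upper bound.** If $Q\to Q_0$ in total variation, then $\Sigma_Q\to\Sigma_{Q_0}$ in trace norm, because $k$ is bounded. The eigenvalues $\lambda_j(Q)$ then converge in $\ell^1$. Since $\|G_Q\|^2$ has the law of $\sum_j\lambda_j(Q)Z_j^2$ for independent standard normals $Z_j$, its quantiles converge too. Any $t>t_{\rm Boot}$ therefore exceeds $c_{1-\alpha}(Q)+c_{1-\beta}(Q)$ on a neighbourhood of $Q_0$ containing no point masses. By Proposition 3, such a $t$ is attainable.

For the lower bound, let $t$ be attainable with tests $\psi_n$, and put $\theta_n=\theta_n'+t/\sqrt n$.

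**Step 1: a parametric submodel.** Fix a finite $r\le\operatorname{rank}\Sigma_{Q_0}$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the leading eigenvalues of $\Sigma_{Q_0}$, with orthonormal eigenvectors $e_j\in\mathcal H$. The functions $g_j=\lambda_j^{-1/2}(e_j-\mathbb E_{Q_0}e_j)$ are bounded, centred and orthonormal in $L^2(Q_0)$. Define
$$dQ_u=(1+u\cdot g)\,dQ_0,\qquad\Omega=\{u\in\mathbb R^r:|u|<\delta\}.$$
Take $\delta$ so small that, for all $u\in2\Omega$, we have $1+u\cdot g\ge1/2$ and (5) holds at $Q_u$. Since $\int k(x,\cdot)g_j(x)\,dQ_0(x)=\sqrt{\lambda_j}\,e_j$,
$$\mathrm{MMD}(Q_u,Q_v)=|u-v|_\lambda,\qquad|u|_\lambda^2:=\sum_{j\le r}\lambda_ju_j^2 .$$

The density $1+u\cdot g$ is affine in $u$, bounded, and bounded away from zero. The model is thus differentiable in quadratic mean, with nonsingular information $I_u=\mathbb E_{Q_0}[gg^\top/(1+u\cdot g)]$. This matrix tends to the identity as $u\to0$. The sample mean of the bounded function $g$ is unbiased for $u$, which supplies uniformly consistent tests.

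Let $U$ have the uniform prior $\Pi$ on $\Omega$, and draw $\mathbb X_n$ from $Q_U$. The Bernstein–von Mises theorem applies at every $u\in\Omega$. By dominated convergence, there are Gaussian measures $\nu_n$, depending on $(\mathbb X_n,U)$ and with covariance $(nI_U)^{-1}$, such that
$$\varepsilon_n:=\mathrm{TV}\big(\Pi(\cdot\mid\mathbb X_n),\nu_n\big)\quad\text{satisfies}\quad\mathbb E\varepsilon_n\to0.$$
Set
$$p_\delta=\sup_{u\in\Omega}\mathcal N(0,I_u^{-1})\{z:|z|_\lambda\le t/2\},\qquad\mu=\max\{0,2\Phi^{-1}(p_\delta)\}.$$
For small $\delta$ we have $p_\delta<1$, so $\mu$ is finite.

**Step 2: the worst fitting rules.** Since $\theta_n'\to0$, for large $n$ every $w$ within $|\cdot|_\lambda$-distance $\theta_n'$ of $\Omega$ lies in $2\Omega$. For data $x$ and $u\in\Omega$, define
$$\begin{aligned}
\overline\psi_n(x,u)&=\sup_{w\in2\Omega}\psi_n(x,Q_w)\,\mathbf 1\{|w-u|_\lambda\ge\theta_n\},\\
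\underline\psi_n(x,u)&=\inf_{|w-u|_\lambda\le\theta_n'}\psi_n(x,Q_w).
\end{aligned}$$
By measurable selection, these functions are universally measurable. For fixed $u$, their near-optimal selectors agree $Q_u^n$-almost surely with Borel maps, and so define fitting rules. Condition (5) therefore gives, for each $u\in\Omega$,
$$\limsup_n\mathbb E_{Q_u}\overline\psi_n(\mathbb X_n,u)\le\alpha,\qquad\liminf_n\mathbb E_{Q_u}\underline\psi_n(\mathbb X_n,u)\ge1-\beta.\tag{13}$$

**Step 3: two sets.** Fix $x$ and $y\in(0,1)$, and let
$$A=\{u\in\Omega:\overline\psi_n(x,u)\le y\},\qquad B=\{v\in\Omega:\underline\psi_n(x,v)>y\}.$$
Take $u\in A$ and $v\in B$. Extend the segment from $u$ to $v$ to a point $w$ with $|w-v|_\lambda=\theta_n'$ and $|w-u|_\lambda=|v-u|_\lambda+\theta_n'$. Then $\psi_n(x,Q_w)>y\ge\overline\psi_n(x,u)$, which forces $|w-u|_\lambda<\theta_n$. Hence $|u-v|_\lambda<t/\sqrt n$.

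Lemma 6 now applies to $\nu_n$ with $\ell=t/\sqrt n$. Put $\tau=T_\mu'(\alpha)>0$, and bound the concave function $T_\mu$ by its tangent at $\alpha$. This gives
$$\nu_n(B)-\tau\,\nu_n(A^c)\le T_\mu(\alpha)-\tau\alpha .$$
Replace $\nu_n$ by the posterior, and integrate over $y\in(0,1)$. We obtain
$$\int_\Omega(\underline\psi_n-\tau\overline\psi_n)(\mathbb X_n,v)\,\Pi(dv\mid\mathbb X_n)\le T_\mu(\alpha)-\tau\alpha+(1+\tau)\varepsilon_n.\tag{14}$$

**Step 4: limits.** The expectation of the left side of (14) equals
$$\int_\Omega\mathbb E_{Q_u}\big[(\underline\psi_n-\tau\overline\psi_n)(\mathbb X_n,u)\big]\,\Pi(du).$$
By (13) and Fatou's lemma, its lower limit is at least $1-\beta-\tau\alpha$. Hence $1-\beta\le T_\mu(\alpha)$, that is, $\mu\ge z_{1-\alpha}+z_{1-\beta}$. This sum is positive because $\alpha+\beta<1$, and so $p_\delta\ge\rho$.

Letting $\delta\to0$ gives $\Pr(\sum_{j\le r}\lambda_jZ_j^2\le t^2/4)\ge\rho$. Letting $r$ increase to the rank of $\Sigma_{Q_0}$ gives $\Pr(\|G_{Q_0}\|\le t/2)\ge\rho$. Thus $t\ge2c_\rho(Q_0)$. ∎

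*Proof of Remark 5.2.* In the submodel of Step 1, draw $V$ from $\Pi(\cdot\mid\mathbb X_n)$, conditionally independently of $U$, and set $\hat P=Q_V$. The pairs $(\mathbb X_n,V)$ and $(\mathbb X_n,U)$ have the same law. Hence $\hat P$ is certified with probability at least $1-\beta-o(1)$. Validity for this rule then requires
$$\Pr\big(\sqrt n\,|U-V|_\lambda<t\big)\ge1-\alpha-\beta-o(1).$$
Given the data, $U$ and $V$ are independent posterior draws. The left side is therefore at most $\sup_{u\in\Omega}\mathcal N(0,2I_u^{-1})\{|z|_\lambda\le t\}+2\mathbb E\varepsilon_n$. Taking limits as in Step 4 gives $t\ge\sqrt2\,c_{1-\alpha-\beta}(Q_0)$. ∎

#### B.2.3 Proof of Corollary 5

If $\alpha=\beta$, then $\rho=1-\alpha$, and the two bounds in Theorem 4 coincide.

If $(\alpha,\beta)=(0.05,0.2)$, then $0.893<\rho<0.95$, so $z_{(1+\rho)/2}>1.61$. Since $z_{0.975}<1.96$, the S-inequality gives $c_{0.95}\le(1.96/1.61)\,c_\rho\le1.22\,c_\rho$. Also $c_{0.8}\le c_\rho$. Hence $t_{\rm Boot}\le2.22\,c_\rho\le1.11\,t^\star$, which proves the second claim.

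Finally, $\|G_{Q_0}\|^2$ has mean $\operatorname{tr}\Sigma_{Q_0}$ and variance at most $2\|\Sigma_{Q_0}\|_{\rm op}\operatorname{tr}\Sigma_{Q_0}$. By Chebyshev's inequality, each fixed quantile of $\|G_{Q_0}\|$ is $(1+o(1))\sqrt{\operatorname{tr}\Sigma_{Q_0}}$ in the stated limit. The third claim follows from Theorem 4. ∎
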